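# EFFICIENT PC POINTS AND THE CONVEX POINT OF CONTINUITY PROPERTY

Claude

*Autonomous unpublished manuscript*

We ask when a closed bounded convex subset of a real Banach space $X$, ordered by a closed convex pointed cone, has an efficient point which is also a point of continuity (PC point). The main result concerns sets with the convex point of continuity property (CPCP). If $X$ contains a copy of $c_0$, then all such sets have an efficient PC point if and only if the cone is finite-dimensional. If $X$ is also separable, it contains a set with the CPCP none of whose support points is a PC point. In contrast, the functionals attaining their minimum at a PC point are dense whenever the set has the point of continuity property (PCP) or the whole space has the CPCP. For weakly compact sets, for sets with the PCP and for arbitrary closed bounded convex sets, we find the exact existence conditions in every Banach space.

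**Keywords:** PC points, efficient points, support points, convex point of continuity property, Bishop–Phelps theorem, Poulsen simplex.

**AMS subject classification:** 46B20, 46B22, 90C29, 90C48

## 1 Introduction

Throughout, $X$ is a real Banach space with closed unit ball $B_X$, and a *cone* is a closed convex pointed cone. For $A\subset X$ and a cone $S$, the set of *minimal* (efficient) points is
$$\mathrm{Min}(A,S)=\{a\in A \mid A\cap(a-S)=\{a\}\}.$$
We write $\mathrm{PC}(A)$ for the set of points at which the identity map of $A$ is weak-to-norm continuous.

Bednarczuk and Song [3] obtained density, connectivity, contractibility and stability results by assuming that minimal points are PC points of $A$. For density and stability they offer the alternative assumption $0\in\mathrm{PC}(S)$. They also recall the CPCP, which guarantees that PC points exist. Minimal points, in turn, exist under weak compactness or by the Bishop–Phelps theorem. This raises the question whether the two kinds of points must meet:
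$$\mathrm{Min}(A,S)\cap \mathrm{PC}(A)\neq\emptyset. \tag{1}$$

The table gives our answer. All sets in it are nonempty, closed, bounded and convex.

| (1) holds for every | if and only if | Space |
|---|---|---|
| weakly compact $A$ | weakly null sequences in $S$ are norm null | arbitrary |
| $A$ with the PCP | $0\in \mathrm{PC}(S)$ | arbitrary |
| $A$ with the CPCP | $S$ is finite-dimensional | containing $c_0$ |
| $A$ | $0\in \mathrm{PC}(S)$ and $X$ has the CPCP | arbitrary |

The closest earlier results we know are those of Phelps [14] and Bourgain [5] on strongly exposed points. They give (1) when $A$ has the Radon–Nikodym property (RNP) and $0\in\mathrm{PC}(S)$. Section 4 goes beyond the RNP, to sets which need not have any denting point.

The third row is the main result and is proved in Section 5. The construction used there also shows that, in every space containing $c_0$, the CPCP of a set can be destroyed by adding a norm compact convex set.

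## 2 PC points of sets and of cones

A closed bounded convex set has the *PCP* (resp. the *CPCP*) if each of its nonempty closed (resp. closed convex) subsets $C$ satisfies $\mathrm{PC}(C)\ne\emptyset$. The space $X$ has one of these properties if $B_X$ does. We have RNP $\Rightarrow$ PCP $\Rightarrow$ CPCP, and neither implication can be reversed (see [6], [11] and [1]).

A point $a\in A$ is *denting* if $a\notin\overline{\mathrm{co}}\,\{x\in A\mid \|x-a\|\ge\varepsilon\}$ for every $\varepsilon>0$. A functional $f\in X^*$ *supports* $A$ at $a\in A$ if $f(a)=\inf f(A)$. If this holds for some $f\neq 0$, then $a$ is a *support point*. If it holds for some $f$ which is positive on $S\setminus\{0\}$, we write $a\in\mathrm{Pos}(A,S)$. Points of $\mathrm{Pos}(A,S)$ are minimal.

We use two classical results.

**Theorem 1** ([12]) *A point of a closed bounded convex subset of $X$ is denting if and only if it is both an extreme point and a PC point.*

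**Theorem 2** ([4], [7]) *Let $A\subset X$ be closed, bounded and convex, and let $y\in A$, $f\in X^*$ and $\rho>0$ satisfy $f(y)\le\inf f(A)+\rho^2$. Then some $g\in X^*$ with $\|g-f\|\le\rho$ supports $A$ at a point $w$ with $\|w-y\|\le\rho$.*

The next two lemmas are known; for the second see [8]. We say that a set *has small open parts* if it has nonempty relatively weakly open subsets of arbitrarily small diameter.

**Lemma 1** *A closed bounded convex set $A$ has the PCP (resp. the CPCP) if and only if each of its nonempty subsets (resp. nonempty convex subsets) has small open parts. In either case $\mathrm{PC}(A)$ is weakly dense in $A$.*

**Proof.** Every weak neighbourhood of a PC point of $\overline C$ meets $C$. This gives the necessity.

Conversely, let $C\subset A$ be closed (resp. closed and convex), and let $V_0$ be a convex weakly open set meeting $C$. Applying the hypothesis to $C\cap V_{n-1}$, choose convex weakly open sets $V_n$ meeting $C$ such that $\overline{V_n}\subset V_{n-1}$ and $\mathrm{diam}(C\cap V_n)<1/n$. By completeness the sets $C\cap V_n$ have a common point. It lies in $V_0\cap\mathrm{PC}(C)$. □

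**Lemma 2** *We have $0\in\mathrm{PC}(S)$ if and only if some $h\in X^*$ satisfies $h(s)\ge\|s\|$ for all $s\in S$.*

**Proof.** The origin is an extreme point of $S\cap B_X$. If it is a PC point, it is denting by Theorem 1. It can therefore be strongly separated from the unit vectors of $S$, which gives $h$. The converse is clear. □

We shall also use the following consequence of pointedness:
$$0\in A\subset S\quad\Longrightarrow\quad \mathrm{Min}(A,S)=\{0\}. \tag{2}$$

## 3 Efficient PC points of weakly compact sets

Weakly compact sets are the setting of [3]. Daniilidis, De Bernardi and Miglierina [9] showed that norm density of $\mathrm{Pos}(A,S)$ in $\mathrm{Min}(A,S)$ can fail for a weakly compact convex subset of $\ell_2$ when neither PC assumption holds. Here we find the cones for which an efficient PC point always exists. We use the fact that every nonempty subset of a weakly compact set has small open parts (see [13]).

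**Theorem 3** *For a cone $S\subset X$ the following are equivalent:*

(i) *every nonempty weakly compact convex set $A$ satisfies (1),*

(ii) *every weakly null sequence in $S$ is norm null,*

(iii) *for every weakly compact set $A$, the set $\mathrm{Min}(A,S)\cap\mathrm{PC}(A)$ is weakly dense in $\mathrm{Min}(A,S)$.*

**Proof.** Let $A$ be weakly compact and put $M=\mathrm{Min}(A,S)$. Zorn's lemma gives $A\subset M+S$. In particular, (iii) implies (i).

If $(s_n)\subset S$ is weakly null, then $\overline{\mathrm{co}}\{s_n\}$ is weakly compact and contains $0$. Hence (i) implies (ii), by (2).

Assume (ii), and give $A$ its weak topology. For an open set $V\subset A$ put
$$V'=A\setminus\big((A\setminus V)+S\big).$$
This set is open, because $A\setminus V$ is compact. Moreover, $V\cap M\subset V'\subset V$ and $A\cap(V'-S)=V'$.

Let $V_0$ be an open set meeting $M$. Since $V_{n-1}'\cap M$ has small open parts, we can choose inductively open sets $V_n$ meeting $M$ with
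$$\overline{V_n}^{\,w}\subset V_{n-1}',\qquad \mathrm{diam}(V_n\cap M)<1/n.$$
By compactness there is a point $x\in\bigcap_n V_n'$. Take $a\in M\cap(x-S)$. Then $a\in\bigcap_n V_n'$, so $a\in V_0\cap\mathrm{PC}(M)$.

Suppose that $a\notin \mathrm{PC}(A)$. By the Eberlein–Šmulian theorem, there is a sequence $(x_n)\subset A$ converging weakly to $a$ with $\inf_n\|x_n-a\|>0$. Choose $m_n\in M\cap(x_n-S)$. Every weak cluster point of $(m_n)$ lies in $A\cap(a-S)=\{a\}$. Hence $m_n\to a$ weakly, and then in norm because $a\in\mathrm{PC}(M)$. By (ii), also $\|x_n-m_n\|\to0$. This is a contradiction. □

**Remark 1** Condition (ii) is strictly weaker than $0\in\mathrm{PC}(S)$. The space $(\bigoplus_n\ell_\infty^n)_{\ell_1}$ has the Schur property, so its positive cone satisfies (ii). However, the average of the unit vector basis of $\ell_\infty^n$ has norm $1/n$, which excludes a functional as in Lemma 2.

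## 4 Application of the Bishop–Phelps principle to efficient PC points

The strongly exposing functionals of a closed bounded convex set with the RNP are dense in $X^*$ ([14], [5]). The theorem below is a counterpart of this result for PC points. Its two hypotheses are of different kinds: the first concerns the set, and the second concerns the space. Section 5 shows that this difference is essential.

**Theorem 4** *Let $A\subset X$ be closed, bounded and convex. Assume that*

(a) *$A$ has the PCP, or*

(b) *$X$ has the CPCP.*

*Let $f_0\ne0$ support $A$ at $a_0$, let $V$ be a weakly open set containing $a_0$, and let $r>0$. Then some $f$ with $\|f-f_0\|\le r$ supports $A$ at a point of $V\cap\mathrm{PC}(A)$. In particular, if $A\neq\emptyset$, the functionals supporting $A$ at a PC point are dense in $X^*$.*

**Proof.** The last assertion follows from the first one and Theorem 2.

(a) We construct weakly open sets $V_n\ni a_n$ and open balls $\Theta_n\ni f_n$ of $X^*$ such that $f_n$ supports $A$ at $a_n$. Let $V_0=V$, and let $\Theta_0$ have centre $f_0$ and radius $r$.

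Given the $n$-th step, let $W_n$ be the set of points of $A\cap V_n$ at which $A$ is supported by an element of $\Theta_n$. It contains $a_n$. By Lemma 1 there is a weakly open set $G\subset V_n$ such that $G\cap W_n$ is nonempty and has diameter less than $2^{-n}$. Pick $a_{n+1}\in G\cap W_n$ and a corresponding $f_{n+1}\in\Theta_n$.

Choose a convex weakly open neighbourhood $O$ of $0$, and then $0<\rho<2^{-n}$, such that
$$a_{n+1}+2O\subset G,\qquad \rho B_X\subset O,\qquad f_{n+1}+\rho B_{X^*}\subset\Theta_n.$$
Let $\Theta_{n+1}$ have centre $f_{n+1}$ and radius $\rho$, and put
$$V_{n+1}=\{x\in a_{n+1}+O\mid f_{n+1}(x)<f_{n+1}(a_{n+1})+\rho^2\}.$$
Then $V_{n+1}+\rho B_X\subset G\subset V_n$. By Theorem 2, every point of $A\cap V_{n+1}$ is within distance $\rho$ of a point of $G\cap W_n$. Hence $\mathrm{diam}(A\cap V_{n+1})\le3\cdot2^{-n}$.

It follows that $(a_n)$ and $(f_n)$ converge in norm, say to $a$ and $f$. Then $f$ supports $A$ at $a$, and $\|f-f_0\|\le r$. Since $a$ belongs to every $V_n$, we have $a\in V\cap\mathrm{PC}(A)$.

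(b) We may assume that $\dim X=\infty$ and $r<\|f_0\|$. The Bishop–Phelps cone
$$D=\{x\mid f_0(x)\ge r\|x\|\}$$
has nonempty interior. By the bipolar theorem, its dual cone is the weak\* closed cone $\mathbb R_+(f_0+rB_{X^*})$.

Choose an absolutely convex weakly open neighbourhood $O$ of $0$ and $\rho>0$ with $a_0+2O\subset V$ and $\rho B_X\subset O$. Put
$$E=\overline{A+D},\qquad H=\{x\mid f_0(x)<f_0(a_0)+r\rho\}.$$
For $y\in A$ and $d\in D$ we have
$$f_0(y+d)\ge f_0(a_0)+r\|d\|, \tag{3}$$
so $E\cap\overline H$ is bounded. By Lemma 1 this set has a PC point $x\in(a_0+O)\cap H$. Since $H$ is weakly open, $x\in\mathrm{PC}(E)$.

We show that $x\in A+D$, by a double-sequence argument of the kind used in [12]. Write $x=\lim(y_n+d_n)$ with $y_n\in A$ and $d_n\in D$. For each $k$ choose a weak neighbourhood $G_k$ of $x$, defined by finitely many functionals, with $\mathrm{diam}(E\cap G_k)<1/k$. Pass to a subsequence of $(y_n)$ along which all these countably many functionals converge. For fixed $k$ and large $m,n$, both $y_m+d_n$ and $y_n+d_n$ lie in $E\cap G_k$, so $\|y_m-y_n\|<1/k$. Thus $y_n\to a\in A$, and $d=x-a\in D$. By (3), $\|d\|<\rho$, and so $a\in V$.

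Since $X$ is infinite-dimensional, the PC point $x$ is not interior to $E$. As $E$ has nonempty interior, some $f\neq0$ supports $E$ at $x$. This functional is bounded below on $D$, so after rescaling we have $\|f-f_0\|\le r$. Finally, the inclusion $A+d\subset E$ shows that $f$ supports $A$ at $a$ and that $a\in\mathrm{PC}(A)$. □

The next theorem links the two alternative assumptions of [3].

**Theorem 5** *Let $S\subset X$ be a cone.*

(a) *All nonempty closed bounded convex sets with the PCP satisfy (1) if and only if $0\in\mathrm{PC}(S)$.*

(b) *All nonempty closed bounded convex sets satisfy (1) if and only if $0\in\mathrm{PC}(S)$ and $X$ has the CPCP.*

*When these conditions hold, the efficient PC point can be taken in $\mathrm{Pos}(A,S)$.*

**Proof.** If $h$ is as in Lemma 2, every $f$ with $\|f-h\|<1$ is positive on $S\setminus\{0\}$. So Theorem 4 gives the sufficiency in both parts, together with the last assertion. The necessity of the CPCP in (b) is clear. It remains to find a set with the PCP violating (1) when $0\notin\mathrm{PC}(S)$.

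In that case, normalizing a suitable weakly null net shows that $0$ is in the weak closure of $\Sigma=\{s\in S\mid\|s\|=1\}$. Hence $0\in\overline{\mathrm{co}}(\Sigma\cap O)$ for every weak neighbourhood $O$ of $0$. Starting from $\Phi_0=\emptyset$, choose finite sets $F_n\subset\Sigma$ and finite sets $\Phi_{n-1}\subset\Phi_n\subset B_{X^*}$ such that

- $\mathrm{dist}(0,\mathrm{co}\,F_n)<1/n$,
- $|g(s)|<1/n$ for $g\in\Phi_{n-1}$ and $s\in F_n$,
- $\max_{g\in\Phi_n}g(x)\ge(1-1/n)\|x\|$ for $x\in\mathrm{span}(F_1\cup\dots\cup F_n)$.

List $F_1,F_2,\dots$ consecutively as a sequence $(s_k)$, and let $Z$ be its closed span. Let $\tau$ be the topology on $Z$ generated by $\bigcup_n\Phi_n$. It is Hausdorff, the closed balls of $Z$ are $\tau$-closed, and $(s_k)$ is $\tau$-null. The bounded convex set
$$A=\Big\{\sum_k t_ks_k\ \Big|\ t_k\ge0,\ \sum_k t_k\le1\Big\}$$
is a weak\*-to-$\tau$ continuous image of a weak\* compact subset of $\ell_1=c_0^*$. It is therefore $\tau$-compact, and hence norm closed.

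Let $C\subset A$ be nonempty and let $\varepsilon>0$. The $\tau$-closure of $C$ is covered by countably many closed balls of radius $\varepsilon$. By Baire's theorem, one of them contains a nonempty relatively $\tau$-open subset of this closure, and that subset meets $C$. So $C$ has small open parts, and $A$ has the PCP.

Finally, $0\in A\subset S$, and $0$ is an extreme point of $A$ which is not denting. By Theorem 1 and (2), $A$ violates (1). □

## 5 Application of the Poulsen simplex to sets with the CPCP

Examples having the CPCP and failing the PCP are due to Ghoussoub, Maurey and Schachermayer [11] and to Argyros, Odell and Rosenthal [1]. The paper [1] also carries out Poulsen's construction [16] in $c_0$ and obtains a closed bounded convex set without PC points (see also [2]).

We start from a version of the latter set and pass to probability measures. As in the Choquet ordering (see [15]), Jensen's inequality will force efficient points to come from Dirac measures, and these inherit the lack of continuity. The main step, Lemma 5, shows that the resulting set nevertheless has the CPCP.

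We begin with the lemma needed for finite-dimensional cones.

**Lemma 3** *Let $F\subset X$ be a finite-dimensional subspace and $q:X\to X/F$ the quotient map. If $A$ is a closed bounded convex set with the CPCP, then so is $q(A)$.*

**Proof.** By induction we may assume that $F=\mathbb Rv$. Identify $X/F$ with a closed complement of $F$ and write $x=q(x)+t(x)v$. Let $|t|\le c$ on $A$. This bound implies that $q(A)$ is closed.

Suppose first that $q$ is injective on $A$. Let $x_\alpha,x\in A$ with $q(x_\alpha)\to q(x)$ weakly. Every cluster value $t^*$ of $t(x_\alpha)$ satisfies $q(x)+t^*v\in A$, so $t(x_\alpha)\to t(x)$. Thus $q|_A$ is an affine homeomorphism for both the weak and the norm topologies, and the assertion follows.

Otherwise $A$ contains a segment $x_0+[-\gamma,\gamma]v$ with $\gamma>0$. Take $\theta\in(0,1)$ with $\theta c\le(1-\theta)\gamma$. For $x\in A$,
$$(1-\theta)x_0+\theta q(x)=(1-\theta)\Big(x_0-\frac{\theta\, t(x)}{1-\theta}\,v\Big)+\theta x\in A.$$
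So a homothetic copy of $q(A)$ lies in $A$, and again $q(A)$ has the CPCP. □

Let $\mathbb N=\{0,1,\dots\}$, give $\mathbb R^{\mathbb N}$ the product topology, and let $(e_n)$ be the unit vectors. Define
$$u_0=e_0,\qquad u_n=z_n+e_n,\qquad z_n=\sum_{m<n}p_{nm}u_m\quad(n\ge1).$$
Here the $(p_{nm})_{m<n}$ are probability vectors, chosen so that every finitely supported rational probability vector occurs for infinitely many $n$. Then $u_n\in[0,1]^{\mathbb N}$, $u_n(0)=u_n(n)=1$, and $u_n(m)=0$ for $m>n$.

The identities
$$\sum_{m\le n}y(m)e_m=\sum_{m\le n}\lambda^n_m(y)\,u_m$$
define continuous linear functionals $\lambda^n_m$ on $\mathbb R^{\mathbb N}$. They satisfy $\lambda^n_n(y)=y(n)$, $\sum_{m\le n}\lambda^n_m(y)=y(0)$, and
$$\lambda^{n-1}_m=\lambda^n_m+p_{nm}\lambda^n_n\qquad(m<n). \tag{4}$$
Put
$$K=\{y\mid\lambda^n_m(y)\ge0\text{ for all }m\le n\},\qquad Q=\{y\in K\mid y(0)=1\},$$
and let $K_0=K\cap c_0$ and $Q_0=Q\cap c_0$. The set $Q$ is a compact convex subset of $[0,1]^{\mathbb N}$. By (4), it contains every $u_n$. Finally, define the sublinear functions
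$$\varphi_n(y)=\sum_{m\le n}\max\{\lambda^n_m(y),0\},\qquad \varphi(y)=\sup_n\varphi_n(y)\in[0,\infty].$$
By (4), the sequence $(\varphi_n)$ is nondecreasing.

**Lemma 4**

(i) *For $y\in\mathbb R^{\mathbb N}$ and $x\in K$ we have $\varphi(y-x)\le\varphi(y)\le\varphi(y-x)+x(0)$.*

(ii) *Let $y,v\in K$ and $m\le N\le n$. Then $\lambda^N_m(y-y(n)u_n)\ge0$ and*
$$y(n)+\varphi_N\big(y-y(n)u_n-v\big)\le\varphi(y-v)+v(n).$$

(iii) *For every $x\in Q_0$, some subsequence $(u_{n_l})$ converges to $x$ coordinatewise with $\|u_{n_l}-x\|_\infty\to1$. In particular, the closed convex set $Q_0\subset c_0$ has no PC points.*

**Proof.** (i) For $x\in K$ we have $\varphi(x)=x(0)$ and $\varphi(-x)=0$. Now use subadditivity.

(ii) Subtracting $y(n)u_n$ from $y$ makes $\lambda^n_n$ vanish and leaves $\lambda^n_m$ unchanged for $m<n$. The first assertion then follows from (4). Since $v(n)\ge0$, we also get
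$$\varphi_n\big(y-y(n)u_n-v\big)=\varphi_n(y-v)-\max\{y(n)-v(n),0\}.$$
It remains to use $\varphi_N\le\varphi_n\le\varphi$.

(iii) The truncations of $x$ are convex combinations of the $u_m$, and they converge to $x$ in norm. Hence some subsequence $(z_{n_l})$ converges to $x$ in norm. Now recall that $u_{n_l}=z_{n_l}+e_{n_l}$. □

Let $\mathcal P$ be the set of Borel probability measures on $Q$ with the weak\* topology, which is compact and metrizable. The barycentre $b(\mu)\in Q$ of $\mu\in\mathcal P$ is given by $b(\mu)(n)=\int y(n)\,d\mu(y)$. Put
$$\mathcal P_0=\{\mu\in\mathcal P\mid b(\mu)\in c_0\}.$$

**Lemma 5** *Let $C\subset\mathcal P_0$ be nonempty and convex, and let $\varepsilon>0$. There are a nonempty convex relatively open set $U_0\subset C$ and $N_0\in\mathbb N$ such that $b(\mu)(n)\le\varepsilon$ for all $\mu\in U_0$ and $n\ge N_0$.*

**Proof.** For $v\in K_0$ put
$$D_v(\mu)=\int\varphi(y-v)\,d\mu(y).$$
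The integrand is lower semicontinuous and, by Lemma 4(i), takes values in $[0,1]$. Let $\rho$ be the infimum of the numbers $\sup_{\mu\in U}D_v(\mu)$, taken over all $v\in K_0$ and all nonempty relatively open $U\subset C$.

Fix an integer $k>4/\varepsilon$, and choose $v$ and $U$ such that
$$D_v\le\rho+1/k\quad\text{on }U. \tag{5}$$
Shrinking $U$, we may assume that it is convex. By the definition of $\rho$, we can choose successively $\mu_1,\dots,\mu_k\in U$ such that
$$D_{v_i}(\mu_i)>\rho-1/k,\qquad\text{where } v_i=v+k\sum_{l<i}b(\mu_l)\in K_0. \tag{6}$$

Let $\bar\mu=\frac1k\sum_i\mu_i\in U$. We claim that some convex open neighbourhood of $\bar\mu$ in $U$ can serve as $U_0$. If not, there are $\nu_j\in U$ and $n_j\to\infty$ with
$$\nu_j\to\bar\mu,\qquad b(\nu_j)(n_j)>\varepsilon.$$
Let $\Lambda_j$ be the image of $\nu_j$ under the map $y\mapsto(y,y(n_j))$ from $Q$ to $Q\times[0,1]$. We denote the points of this product by $(y,t)$. Passing to a subsequence, we may assume that $u_{n_j}\to w\in Q$ and that $\Lambda_j\to\Lambda$ weak\*. The first marginal of $\Lambda$ is $\bar\mu$, and $\int t\,d\Lambda\ge\varepsilon$.

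Fix $m\le N$. On $Q\times[0,1]$, the continuous functions $\lambda^N_m(y-tu_{n_j})$ and $\varphi_N(y-tu_{n_j}-v)$ converge uniformly to $\lambda^N_m(y-tw)$ and $\varphi_N(y-tw-v)$. For $n_j\ge N$, Lemma 4(ii) and (5) give
$$\int\min\{\lambda^N_m(y-tu_{n_j}),0\}\,d\Lambda_j=0,$$
$$\int\big[t+\varphi_N(y-tu_{n_j}-v)\big]\,d\Lambda_j\le\rho+1/k+v(n_j).$$
Let $j\to\infty$, recalling that $v\in c_0$. Since $m$ and $N$ are arbitrary, the first relation yields
$$y-tw\in K\quad\text{for }\Lambda\text{-almost all }(y,t). \tag{7}$$
The second yields, by monotone convergence as $N\to\infty$,
$$\int\big[t+\varphi(y-tw-v)\big]\,d\Lambda\le\rho+1/k. \tag{8}$$

Let $\Lambda_i$ be the measure with density $(d\mu_i/d\bar\mu)(y)$ with respect to $\Lambda$. It is a probability measure with first marginal $\mu_i$, and $\Lambda=\frac1k\sum_i\Lambda_i$. Put
$$t_i=\int t\,d\Lambda_i\in[0,1],\qquad I_i=\int\big[t+\varphi(y-tw-v)\big]\,d\Lambda_i.$$
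By Lemma 4(i),
$$t+\varphi(y-tw-v)\ge\varphi(y-v)\ge\varphi(y-v_i).$$
Hence (6) gives
$$I_i\ge\rho-1/k\qquad(1\le i\le k). \tag{9}$$

The mean of the $t_i$ is at least $\varepsilon>1/k$, so there is a first index $l$ with $t_l\ge1/k$. Integrating (7) against $\Lambda_l$, we get $b(\mu_l)-t_lw\in K$, and therefore $k\,b(\mu_l)-w\in K$. Consequently,
$$v_i-v-tw\in K\qquad(i>l,\ 0\le t\le1).$$
For these $i$, Lemma 4(i) gives $\varphi(y-tw-v)\ge\varphi(y-v_i)$. So (9) improves to
$$I_i\ge t_i+\rho-1/k\qquad(i>l). \tag{10}$$

Average over $i$, using (9) for $i\le l$ and (10) for $i>l$. Comparison with (8) gives $\frac1k\sum_{i>l}t_i\le 2/k$. Therefore
$$\varepsilon\le\frac1k\sum_{i<l}t_i+\frac{t_l}{k}+\frac1k\sum_{i>l}t_i\le\frac1k+\frac1k+\frac2k<\varepsilon,$$
which is impossible. □

**Theorem 6** *Let $X$ contain an isomorphic copy of $c_0$, and let $S_i\subset X$, $i\in\mathbb N$, be cones with infinite-dimensional linear spans. Then there is a nonempty closed bounded convex set $A\subset X$ with the CPCP such that*
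$$\mathrm{Min}(A,S_i)\cap\mathrm{PC}(A)=\emptyset\qquad\text{for all } i\in\mathbb N.$$

**Proof.** *Step 1: a suitable copy of $c_0$.* Fix a sequence in $X$ equivalent to the basis of $c_0$. Take an uncountable family of infinite subsets of $\mathbb N$ with pairwise finite intersections, and let $Y_\alpha$ be the closed spans of the corresponding subsequences. For $\alpha\neq\alpha'$ the space $Y_\alpha\cap Y_{\alpha'}$ is finite-dimensional. Hence, for each $i$, the image of $\mathrm{span}\,S_i$ in $X/Y_\alpha$ is finite-dimensional for at most one $\alpha$.

We can therefore fix $Y=Y_\alpha$ such that all these images are infinite-dimensional. Let $J:c_0(\mathbb N\times\mathbb N)\to Y$ be an isomorphism.

*Step 2: independent directions in the cones* (compare [10]). We choose $s_{ij}\in S_i$, $j\in\mathbb N$, with $\sum_{i,j}\|s_{ij}\|<\infty$, such that for every bounded family of scalars $(c_{ij})$,
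$$\sum_{i,j}c_{ij}s_{ij}\in Y\quad\Longrightarrow\quad c_{ij}=0\ \text{ for all } i,j. \tag{11}$$

Enumerate the pairs $(i,j)$ by $l=1,2,\dots$. By Step 1, we can pick $s_l$ in the appropriate cone and outside the closed subspace $Z_l=Y+\mathrm{span}\{s_1,\dots,s_{l-1}\}$. Scale it so that
$$\|s_l\|\le4^{-l}\min\{1,\gamma_1,\dots,\gamma_{l-1}\},\qquad\text{where }\gamma_m=\mathrm{dist}(s_m,Z_m)>0.$$
If $\sup_m|c_m|=1$, take $l$ with $|c_l|>1/2$. Then
$$\mathrm{dist}\Big(\sum_mc_ms_m,\ Z_l\Big)\ge\frac{\gamma_l}{2}-\gamma_l\sum_{m>l}4^{-m}>0.$$
This proves (11).

*Step 3: the set $A$.* Let $(g_j)$ enumerate the functions
$$y\mapsto\exp\Big(-\sum_nk_n\,y(n)\Big)$$
on $Q$, where $(k_n)$ runs through the finitely supported sequences of nonnegative integers. These functions are continuous and convex, with values in $[0,1]$. By the Stone–Weierstrass theorem their span is dense in $C(Q)$.

Give $\mathcal P^{\mathbb N}$ the product topology. For $\mu=(\mu_i)\in\mathcal P^{\mathbb N}$ put
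$$\beta(\mu)=\big(2^{-i}\,b(\mu_i)(n)\big)_{i,n},\qquad R(\mu)=\sum_{i,j}\Big(\int g_j\,d\mu_i\Big)s_{ij}.$$
Both maps are affine and bounded. The map $\beta$ is coordinatewise continuous, and $R$ is norm continuous. Moreover, $\beta(\mu)\in c_0(\mathbb N\times\mathbb N)$ exactly when $\mu\in\mathcal P_0^{\mathbb N}$. Define
$$\Psi(\mu)=J\beta(\mu)+R(\mu)\quad(\mu\in\mathcal P_0^{\mathbb N}),\qquad A=\Psi(\mathcal P_0^{\mathbb N}).$$
The set $A$ is nonempty, bounded and convex.

The map $\Psi$ is injective, by (11) and the choice of the $g_j$. It is continuous into the weak topology, because weak and coordinatewise convergence agree on bounded subsets of $c_0$.

Suppose that a net $\Psi(\mu^\alpha)$ converges weakly to $x\in X$, and let $\mu$ be a cluster point of $(\mu^\alpha)$ in the compact space $\mathcal P^{\mathbb N}$. Along a subnet, $\mu^\alpha\to\mu$ and $J\beta(\mu^\alpha)\to x-R(\mu)$ weakly. Hence $x-R(\mu)\in Y$, and comparing coordinates gives $\beta(\mu)=J^{-1}(x-R(\mu))$. Thus $\mu\in\mathcal P_0^{\mathbb N}$ and $\Psi(\mu)=x$. By injectivity the cluster point is unique, so the whole net converges to $\mu$.

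We conclude that $A$ is closed and that $\Psi$ is an affine homeomorphism onto $A$ with its weak topology.

*Step 4: $A$ has the CPCP.* Let $C\subset\mathcal P_0^{\mathbb N}$ be nonempty and convex, let $\varepsilon>0$, and take $m$ with $2^{-m}\le\varepsilon$. Apply Lemma 5 to the projection of $C$ onto the factor with index $0$, and replace $C$ by the preimage in $C$ of the set obtained. This preimage is nonempty, convex and relatively open. Repeat the procedure for the factors $1,\dots,m$.

We arrive at a nonempty relatively open set $U\subset C$ on which all coordinates of $\beta$ outside a fixed finite set take values in $[0,\varepsilon]$. Shrink $U$ so that $R$ and each of the remaining coordinates oscillate by at most $\varepsilon$. Then
$$\mathrm{diam}\,\Psi(U)\le(\|J\|+1)\,\varepsilon.$$
By Step 3 and Lemma 1, $A$ has the CPCP.

*Step 5: minimal points are not PC points.* Let $a=\Psi(\mu)\in\mathrm{Min}(A,S_i)$, and put $x=b(\mu_i)\in Q_0$. For $y\in Q_0$, let $\mu^y$ be obtained from $\mu$ by replacing $\mu_i$ with the Dirac measure at $y$. By Jensen's inequality,
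$$a-\Psi(\mu^x)=\sum_j\Big(\int g_j\,d\mu_i-g_j(x)\Big)s_{ij}\in S_i.$$
Since $a$ is minimal, $a=\Psi(\mu^x)$.

Let $y_l=u_{n_l}$ be as in Lemma 4(iii). Then $\mu^{y_l}\to\mu^x$. Hence $\Psi(\mu^{y_l})\to a$ weakly, and $R(\mu^{y_l})\to R(\mu^x)$ in norm. On the other hand,
$$\|\beta(\mu^{y_l})-\beta(\mu^x)\|_\infty\to2^{-i}.$$
As $J$ is an isomorphism, $\Psi(\mu^{y_l})$ does not converge to $a$ in norm. So $a\notin\mathrm{PC}(A)$. □

We can now prove the main result.

**Theorem 7** *Let $X$ contain an isomorphic copy of $c_0$, and let $S\subset X$ be a cone. The following are equivalent:*

(i) *every nonempty closed bounded convex set with the CPCP has a minimal point which is a PC point,*

(ii) *$\mathrm{span}\,S$ is finite-dimensional.*

*The implication* (ii) $\Rightarrow$ (i) *holds in every Banach space.*

**Proof.** Theorem 6, with $S_i=S$ for all $i$, shows that (i) implies (ii).

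Assume (ii), let $A$ be a set as in (i), and let $q$ be the quotient map by $F=\mathrm{span}\,S$. By Lemma 3, $q(A)$ has a PC point $y$. The fibre $A\cap q^{-1}(y)$ is nonempty and compact, so it has a minimal point $a$. Since $S\subset F$, we have $a\in\mathrm{Min}(A,S)$.

If $x_\alpha\to a$ weakly in $A$, then $q(x_\alpha)\to y$ in norm. The components of $x_\alpha$ in the finite-dimensional complemented subspace $F$ also converge in norm. Hence $x_\alpha\to a$ in norm, and $a\in\mathrm{PC}(A)$. □

In a separable space one set serves for all functionals at once. In particular, the hypotheses of Theorem 4 cannot be replaced by the CPCP of $A$.

**Corollary 1** *Every separable Banach space containing $c_0$ has a nonempty closed bounded convex subset $A$ with the CPCP such that no support point of $A$ is a PC point. For this set, $\mathrm{Pos}(A,S)\cap\mathrm{PC}(A)=\emptyset$ for every cone $S\ne\{0\}$, and $\mathrm{Min}(A,S)\cap\mathrm{PC}(A)=\emptyset$ for every cone $S$ with nonempty interior.*

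**Proof.** Consider the closed balls not containing $0$ which have positive rational radii and centres in a fixed countable dense set. Let $(S_i)$ be the cones they generate, and let $A$ be given by Theorem 6.

Every $f\neq0$ is positive on one of these balls. Hence every support point of $A$ belongs to some $\mathrm{Min}(A,S_i)$, and is not a PC point. If $S\neq\{0\}$, the elements of $\mathrm{Pos}(A,S)$ are support points. If $S$ has nonempty interior, it contains some $S_i$, and then $\mathrm{Min}(A,S)\subset\mathrm{Min}(A,S_i)$. □

**Corollary 2** *Every Banach space containing $c_0$ has a closed bounded convex subset $A$ with the CPCP and a norm compact convex subset $L$ such that $A+L$ fails the CPCP.*

**Proof.** Carry out the construction of Theorem 6 for any sequence of infinite-dimensional cones, and put $L=-R(\mathcal P^{\mathbb N})$. This set is norm compact and convex, and $A+L\supset J\beta(\mathcal P_0^{\mathbb N})$. Fixing all entries of $\mu$ but one, we see that $A+L$ contains a translate of an isomorphic image of $Q_0$. By Lemma 4(iii), this closed convex set has no PC points. □

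**Remark 2** Some assumption on $X$ is needed in Theorem 7. If $X$ has the CPCP, then by Theorem 5 condition (i) is equivalent to $0\in\mathrm{PC}(S)$. For spaces which neither have the CPCP nor contain $c_0$, our results show that finite dimension of $S$ is sufficient for (i) and that $0\in\mathrm{PC}(S)$ is necessary. We have not determined the exact condition in such spaces.
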